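\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed,xcolor,enumitem}
\usepackage[hidelinks]{hyperref}
\definecolor{shadecolor}{rgb}{.95,.95,.95}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mN}{\mathsf{N}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\tilde{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title{Exact Identifiability Conditions for\\ Mixture Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In mixture matrix completion (MMC), every observed entry of a $d\times n$ matrix is taken from one of $K$ unknown rank-$r$ matrices, and we are not told which. Pimentel-Alarc\'on showed that generic matrices observed on $r+1$ entries per column are identifiable if each has $(r+1)(d-r+1)$ suitably sampled columns. Under the same assumptions, we replace this sufficient condition by a combinatorial condition that is {\em necessary and sufficient}. The characterization appears to be new even for $K=1$, where it separates unique from finite completability. It has three consequences. First, $r(d-r)+1$ suitably sampled columns per matrix are enough. Second, the smallest identifiable sampling in this model has exactly $(r+1)\big(Kr(d-r)+K-1\big)$ entries. Third, identifiability can be decided in deterministic polynomial time for one matrix, and is coNP-complete for three.
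\end{abstract}

\section{Introduction}
Before filling in the missing entries of a matrix, one would like to know whether the observed entries determine them. When the data mix several low-rank sources, two things can go wrong: the entries of one source may have several completions, and the entries may be attributed to the sources in several ways. This paper determines exactly when each of these happens.

{\bf Related Work.} Low-rank matrix completion (LRMC) deals with a single source \cite{CR}. High-rank matrix completion lets the source change from column to column \cite{EBN,PN}. MMC, introduced by Pimentel-Alarc\'on \cite{MMC}, lets it change from entry to entry. The main theorem of \cite{MMC}, which is the closest result to ours, considers generic matrices with $r+1$ observations per sampled column. It gives a sufficient condition for identifiability that uses $(r+1)(d-r+1)$ columns of each matrix. We know of no later improvement of that condition.

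Even for one matrix, the known conditions for uniqueness are not exact. With $r+1$ observations per column, Pimentel-Alarc\'on, Boston and Nowak \cite{PBN} characterized {\em finite} completability, showed that it does not imply uniqueness, and gave a sufficient condition for uniqueness with $(r+1)(d-r)$ columns. Further conditions appear in \cite{SC,KTT,Tsa,NT,GJJV}. As noted in \cite{GJJV}, unique completability of general patterns has been characterized only in rank one.

We borrow several ideas. Counting the dimension of competing solutions according to where they agree with the truth follows Osserman and Trager \cite{OT}; for $K=1$, our Theorem \ref{certThm} is close to their Proposition 5.3. Comparing the varieties swept out by two labelings of the same data, and reading their product structure from a matroid, comes from unlabeled rigidity \cite{GTT,GGJ}. That cross-ratios determine a representation of a matroid is classical (see \cite{GRS}). An analogue of our single-matrix result for sparse polynomial systems is the classification in \cite{EG}.

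{\bf Paper contributions.} We keep the two assumptions of \cite{MMC} and prove the following.
\begin{itemize}[leftmargin=0.4cm]
\item[--] {\bf Exact conditions.} A sampling is identifiable if and only if it passes three combinatorial tests (Theorem \ref{mainThm}). For a single matrix, the only obstacle between finite and unique completability is one explicit type of four-element matroid minor.
\item[--] {\bf Fewer columns.} One count on $r(d-r)+1$ columns per matrix suffices (Theorem \ref{certThm}). This hypothesis is strictly weaker than that of \cite{MMC}.
\item[--] {\bf Exact sample complexity.} In this model, hiding the labels costs exactly $K-1$ additional sampled columns (Theorem \ref{sampleThm}).
\item[--] {\bf Testing a sampling.} The two tests that concern individual matrices take deterministic polynomial time. The full problem is coNP-complete, so no exact criterion can be checked in polynomial time unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{algThm}).
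\end{itemize}

\section{Motivating Applications}
Applications of MMC to recommender systems, networks, vision and metagenomics are described in \cite{MMC}. Exact conditions serve two purposes in such settings.

{\bf Designing measurements.} When we control the sampling, as when probing a network, we want to know how few measurements will do and where to place them.

{\bf Validating an output.} Alternating methods for MMC may return a wrong mixture that fits all the data. Theorem \ref{certThm} gives a count that can be checked on the output, and which guarantees that a recovered component is correct.

\section{Problem Statement}
Let $1\le r\le d-2$. A {\em pattern} is a subset of $[d]\times[n]$, and $c(E)$ denotes the number of columns that the pattern $E$ meets. Let $X^1,\dots,X^K\in\R^{d\times n}$ have rank $r$, and let $\Omega^1,\dots,\Omega^K$ be disjoint nonempty patterns with union $\Omega$. We see the partial matrix $X_\Omega$ that equals $X^k$ on $\Omega^k$. We do not see the individual patterns. The assumptions of \cite{MMC} are:
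\begin{shaded*}
\begin{itemize}
\item[{\bf (A1)}] Every $\Omega^k$ has exactly $r+1$ entries in each column that it meets.
\item[{\bf (A2)}] The $X^k$ are independent, and each has a density on the manifold of real $d\times n$ matrices of rank $r$.
\end{itemize}
\end{shaded*}

An {\em explanation} of $X_\Omega$ is a partition of $\Omega$ into patterns $\tO^1,\dots,\tO^K$, together with real matrices $\tilde X^k$ of rank at most $r$ that agree with $X_\Omega$ on $\tO^k$. It is {\em true} if, after relabeling, $\tO^k=\Omega^k$ and $\tilde X^k=X^k$ on all columns met by $\Omega^k$. Otherwise it is {\em false}. A sampling $(\Omega^1,\dots,\Omega^K)$ obeying A1 is {\em identifiable} if, for almost every $(X^1,\dots,X^K)$, every explanation obeying A1 is true. Appendix \ref{assumptionsApx} explains why explanations must be restricted in some way.

\subsection{How False Explanations Arise}
\begin{example}\label{twoEg}
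Let $r=2$. The $4\times4$ pattern with missing diagonal is finitely completable, but not uniquely. For instance,
\[
\begin{bmatrix}\cdot&1&4&1\\ 1&\cdot&3&2\\ -1&1&\cdot&3\\ -3&1&1&\cdot\end{bmatrix}
\]
has rank $2$ with either of the diagonals $(3,1,2,4)$ and $(-2,0,7,-1)$.
\end{example}

\begin{example}\label{hingeEg}
Let $r=2$ and $d=6$, and observe eight columns on the row sets
\[
123,\quad 123,\quad 124,\quad 124,\quad 156,\quad 256,\quad 356,\quad 456 .
\]
As in Example \ref{twoEg}, no observation is redundant. Yet the generic completion is unique. The first four columns determine the column space on rows $1$ to $4$. The last four give four linear equations for the $2\times2$ matrix that expresses rows $1,2$ in terms of rows $5,6$.
\end{example}

\begin{example}\label{swapEg}
Let $r=1$, $d=3$ and $K=2$. Observe each matrix in four columns of its own, two on rows $12$ and two on rows $13$. Each pattern is uniquely completable, even after deleting any column. Nevertheless, exchanging the $13$-columns between the two matrices gives a false explanation.
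\end{example}

\section{Main Theoretical Results}\label{mainSec}
A {\em piece} $e$ is a set of $r+1$ positions in one column, and $\omega_e\subset[d]$ is its set of rows. A pattern obeying A1 is thus a set $P$ of pieces in distinct columns. For a set $I$ of pieces, let $V(I)=\bigcup_{e\in I}\omega_e$. We write $I+e$ for $I\cup\{e\}$, and follow \cite{Oxley} for matroid terminology. There are two matroids on the set of all pieces:
\begin{align*}
I\text{ is independent in }\mN &\iff |I'|\le |V(I')|-r &&\text{for all }\emptyset\ne I'\subseteq I,\\
I\text{ is independent in }\mM &\iff |I'|\le r\big(|V(I')|-r\big) &&\text{for all }\emptyset\ne I'\subseteq I.
\end{align*}
Let $\rho$ be the rank function of $\mN$. Our first condition on a pattern $P$ is a form of the finite completability condition of \cite{PBN}.
\begin{shaded*}
\begin{itemize}
\item[{\bf (C1)}] $|P\setminus I|\ge r\big(d-r-\rho(I)\big)$ for every $I\subseteq P$.
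\end{itemize}
\end{shaded*}

Assume C1, and call $I$ {\em tight} if equality holds. The set $P$ is tight, and by submodularity so are intersections of tight sets. Fix any maximal chain $I_0\subsetneq\dots\subsetneq I_m=P$ of tight sets. Then $I_0$ is contained in every tight set. We call $I_t\setminus I_{t-1}$, for $1\le t\le m$, the $t$-th {\em layer}.

A {\em quadruple} $(F;e_1,\dots,e_4)$ consists of a set $F$ of pieces and four further pieces with
\[
\rho(F+e_i+e_j)=\rho(F+e_1+\dots+e_4)=\rho(F)+2\qquad\text{for all }i\ne j.
\]
In other words, it is a $U_{2,4}$ minor of $\mN$. It {\em lies in layer $t$} if $I_{t-1}\subseteq F$ and $F+e_1+\dots+e_4\subseteq I_t$. Let $S(F,e)$ be the set of rows $v$ such that no piece with rows in $\omega_e\cup\{v\}$ increases $\rho$ when added to $F+e$. This set contains $\omega_e$. The quadruple is {\em hinged} if the four sets $S(F,e_i)$ have at least $r$ rows in common.
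\begin{shaded*}
\begin{itemize}
\item[{\bf (C2)}] Every quadruple that lies in a layer of $P$ is hinged.
\end{itemize}
\end{shaded*}

The {\em blocks} of $P$ are the connected components of $\mM|P$ that have more than one piece. Our last condition concerns the whole sampling.
\begin{shaded*}
\begin{itemize}
\item[{\bf (C3)}] No other partition of $\Omega$ into $K$ patterns obeying A1 has the same collection of blocks as $\{\Omega^1,\dots,\Omega^K\}$.
\end{itemize}
\end{shaded*}

We can now state the main theorem. All proofs are in Appendix \ref{proofApx}.

\begin{framed}
\begin{theorem}\label{mainThm}
A sampling obeying A1 is identifiable if and only if every $\Omega^k$ satisfies C1 and C2, and C3 holds. In that case, under A2, every explanation obeying A1 is true with probability one. Otherwise, all mixtures in some nonempty open set have a false explanation obeying A1.
\end{theorem}
\end{framed}

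Intuitively, the column space of a matrix is found one layer at a time. C1 says that there are enough equations, and C2 that each layer has a single solution. C3 reflects that the data reveal the blocks, and nothing more about the labels. The case $K=1$ shows that C2 does not depend on the chosen chain.

Example \ref{twoEg} is a single layer forming an unhinged quadruple. The last four columns of Example \ref{hingeEg} form a layer, whose quadruple is hinged at rows $5$ and $6$. Example \ref{swapEg} violates C3.

Next we give a simple sufficient condition. A {\em certificate} is a set of $r(d-r)+1$ pieces in distinct columns such that
\begin{itemize}
\item[$(\ddagger)$] every nonempty proper subset $I$ satisfies $|I|\le r\big(|V(I)|-r\big)$.
\end{itemize}

\begin{framed}
\begin{theorem}\label{certThm}
Let A2 hold, and let every $\Omega^k$ have at least $r+1$ entries in each column that it meets. The following hold with probability one.
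\begin{itemize}
\item[(a)] Any certificate in $\Omega$ on which the data agree with a matrix of rank at most $r$ lies in a single $\Omega^k$. From such a certificate and $X_\Omega$ we can recover $\Omega^k$ and all columns of $X^k$ that it meets. So $X^k$ can be recovered whenever $\Omega^k$ contains a certificate, whatever the other patterns are.
\item[(b)] If every $\Omega^k$ contains a certificate, then every explanation with $\sum_k c(\tO^k)\le\sum_k c(\Omega^k)$ is true.
\end{itemize}
\end{theorem}
\end{framed}

\begin{remark}\label{compareRmk}
Theorem 1 of \cite{MMC} asks for $r+1$ disjoint circuits of $\mN$ in $\Omega^k$, each with $d-r+1$ pieces. Keep the first, delete one piece from each of the next $r-1$, and discard the last. What remains is a certificate, with $d$ fewer columns. Indeed, a proper subset containing the first circuit has $|V(I)|=d$ and $|I|\le r(d-r)$, and any other subset is a union of $r$ independent sets of $\mN$. Such circuits exist: arrange $d-r+1$ rows in a cycle, and add the other $r-1$ rows to every edge.
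\end{remark}

The next result shows that the number $r(d-r)+1$ can be lowered for only one matrix in the mixture, and only by one.

\begin{framed}
\begin{theorem}\label{sampleThm}
Every identifiable sampling obeying A1 has
\[
|\Omega|\ \ge\ (r+1)\big(Kr(d-r)+K-1\big).
\]
Equality is attained whenever $n\ge Kr(d-r)+K-1$.
\end{theorem}
\end{framed}

\section{Algorithm for Testing a Sampling}\label{algSec}
A layer can contain exponentially many quadruples. However, Lemma \ref{uniqueLem} constructs a {\em test list} of polynomially many, and only these need to be examined. For each $P=\Omega^k$ we do the following.
\begin{itemize}[leftmargin=0.8cm]
\item[(i)] {\bf Count.} Minimize $r\rho(I)+|P\setminus I|$ over $I\subseteq P$. Reject if the minimum is less than $r(d-r)$.
\item[(ii)] {\bf Split.} Compute a maximal chain of minimizers.
\item[(iii)] {\bf Test.} Reject if the test list of some layer contains an unhinged quadruple. Otherwise accept.
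\end{itemize}

\begin{framed}
\begin{theorem}\label{algThm}
This procedure decides C1 and C2 in deterministic time polynomial in $d$ and $n$. Deciding whether a sampling obeying A1 is identifiable is in coNP, and is coNP-complete for $K=3$ and every fixed $r\ge1$.
\end{theorem}
\end{framed}

\appendix
\section{Proofs}\label{proofApx}
We first turn each piece into one equation on the column space. We then show that hinges correspond to cross-ratios that cannot move, and that a layer has one solution exactly when its cross-ratios cannot move. This settles the case of one matrix. Mixtures are treated last.

\subsection{Pieces as Equations}
We work over $\C$ unless stated otherwise, with the bilinear form $\ip{\cdot}{\cdot}$. {\em Generic} means outside a proper algebraic subset. We write $\epsilon_v$ for a coordinate vector, $\C^\omega$ for the vectors supported on $\omega$, and $U_\omega$ for the restriction of a subspace $U$ to the rows $\omega$. A subspace $U$ {\em fits} data $x=(x_e)$ if $x_e\in U_{\omega_e}$ for every $e$.

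Let $U\subset\C^d$ have dimension $r$, and suppose all $r\times r$ minors of a basis of $U$ are nonzero. Then $U^\perp\cap\C^{\omega_e}$ is spanned by one vector $a_e=a_e(U)$, whose support is all of $\omega_e$. So $U$ fits $x_e$ exactly when $\ip{a_e(U)}{x_e}=0$. We call this {\em equation $e$}.

\begin{lemma}[Lemmas 2--4 in \cite{PBN15}; see also \cite{Whiteley}]\label{normalLem}
For generic $U$, the vectors $a_e(U)$, $e\in I$, are linearly independent if and only if $I$ is independent in $\mN$.
\end{lemma}

Call $U$ {\em good} if its minors are nonzero and this conclusion holds for all $I$. Good subspaces form a dense Zariski open set. For good $U$, put
\[
A_I=\spn\{a_e(U):e\in I\},\qquad W_I=A_I^\perp ,
\]
and let $\cG_I(U)$ be the set of good subspaces of $W_I$. It is open in a Grassmannian of dimension $r(d-r-\rho(I))$, and all its members have the same $a_e$ for $e\in I$.

A tangent vector at $U$ is a linear map $T:U\to\C^d/U$. Suppose $x_e$ is the restriction of $\theta_e\in U$. Differentiating the relation $a_e\perp U$ shows that equation $e$ has derivative $-\ip{a_e}{T\theta_e}$ along $T$. So its differential is $-a_e\otimes\theta_e$, and the derivative of the projective point $[a_e]$ along $T$ is identified with $-a_e\circ T$.

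\begin{lemma}[Matroid union; see \cite{Oxley}]\label{unionLem}
For any vectors $a_e$, $e\in P$, and generic $\theta_e\in\C^r$, the tensors $a_e\otimes\theta_e$ span a space of dimension $\min_{I\subseteq P}\big(r\dim\spn\{a_e:e\in I\}+|P\setminus I|\big)$.
\end{lemma}

The upper bound is immediate. The matroid union theorem attains it with coordinate vectors $\theta_e$.

\begin{lemma}\label{connLem}
Let $U$ be good, and let $(\mN/Z)|L$ be connected of rank $s\ge1$. The image $H$ of $\C^{V(L)}$ in $\C^d/A_Z$ has dimension $r+s$, and each $\C^{\omega_e}$, $e\in L$, maps injectively to $H$. In particular, $|V(L)|=r+\rho(L)$ if $\mN|L$ is connected.
\end{lemma}
\begin{proof}
Injectivity holds because $A_Z\subset U^\perp$ and $a_e\notin A_Z$. Let $J=Z\cup L$. Modulo $A_J$, each $\C^{\omega_e}$ with $e\in L$ has dimension $r$. Any two pieces of $L$ lie in a circuit $C$ of $\mN|J$. By the definition of $\mN$ we have $\rho(C)=|V(C)|-r$, so $\C^{V(C)}$ has dimension at most $r$ modulo $A_J$. Hence all the $\C^{\omega_e}$ have the same image modulo $A_J$, and $\dim H=r+\dim A_J/A_Z$.
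\end{proof}

Applying the last statement to connected components, we see that $I$ is independent in $\mM$ exactly when $|I'|\le r\rho(I')$ for all $I'\subseteq I$. By Lemma \ref{unionLem}, generic tensors $a_e\otimes\theta_e$ represent $\mM$, and the rank function of $\mM$ is
\begin{equation}\label{rankEq}
\sigma(P)=\min_{I\subseteq P}\big(r\rho(I)+|P\setminus I|\big).
\end{equation}
Thus C1 says that $\sigma(P)=r(d-r)$. If $I$ is tight and $e\in P\setminus I$, then \eqref{rankEq} gives $\sigma(P-e)<\sigma(P)$. Consequently,
\begin{equation}\label{nolayerEq}
\text{if C1 holds and every piece lies in a block, then $P$ has no layers.}
\end{equation}

For any pattern $E$, let $\cV_E\subset\C^E$ be the Zariski closure of the projection of the rank-$r$ matrices. It is irreducible. Its dimension $\tau(E)$ is the rank function of the determinantal matroid $\mD$, which is the linear matroid of the coordinates on the tangent space at a generic rank-$r$ matrix \cite{KTT}. Choosing first the column space and then the columns gives
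\begin{equation}\label{dofEq}
\tau(E)\le r(d-r)+r\,c(E).
\end{equation}

\begin{lemma}\label{entryLem}
If $P$ obeys A1, then $\tau(P)=\sigma(P)+r\,c(P)$. The circuits of $\mD$ inside $P$ are the circuits of $\mM|P$, viewed as sets of entries.
\end{lemma}
\begin{proof}
Take a generic rank-$r$ matrix with column space $U$ and columns $\theta_j$. A matrix with columns $\Lambda_j$ is orthogonal to the tangent space exactly when all $\Lambda_j\in U^\perp$ and $\sum_j\Lambda_j\otimes\theta_j=0$. If it is supported on $P$, this says that its columns are $\lambda_ea_e$, with $\sum_e\lambda_e\,a_e\otimes\theta_e=0$. So the dependencies among the entries correspond to the dependencies among the tensors, with the same supports.
\end{proof}

\begin{lemma}\label{countLem}
Let $\dim U_{\omega_e}=r$ for all $e\in L$. Let $\mathcal F$ be a constructible family of $r$-dimensional subspaces $U'$, each with $U'_{\omega_e}\ne U_{\omega_e}$ for all $e\in L$. If $\dim\mathcal F<|L|$, then no member of $\mathcal F$ fits a generic $x\in\prod_{e\in L}U_{\omega_e}$.
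\end{lemma}
\begin{proof}
The $x$ fitted by one $U'$ form a space of dimension at most $(r-1)|L|$. The union of these spaces has dimension less than $r|L|$.
\end{proof}

\subsection{Hinges and Cross-Ratios}
Fix a quadruple $(F;e_1,\dots,e_4)$. Then $r\ge2$, since $\mN$ is graphic for $r=1$. For good $U$, the vectors $a_{e_i}$ span four distinct lines in a plane $\Pi(U)\subset\C^d/A_F$. Let $\chi(U)$ be their cross-ratio.

\begin{lemma}\label{hingeLem}
(a) If the quadruple is hinged, then $\chi$ is constant on $\cG_F(U)$ for every good $U$.
(b) If it is not, then for generic $U$ and generic $U'\in\cG_F(U)$ we have $\chi(U')\ne\chi(U)$ and $\Pi(U')\cap\Pi(U)=0$.
\end{lemma}
\begin{proof}
Let $H_i$ be the image of $\C^{\omega_{e_i}}$ in $\C^d/A_F$, and let $H=\sum_iH_i$. By Lemma \ref{connLem}, $\dim H=r+2$ and the $H_i$ are hyperplanes of $H$. They are distinct, since $H_i\cap\Pi(U)=\C a_{e_i}$. Moreover,
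\begin{equation}\label{tiedEq}
v\in S(F,e_i)\iff\text{the class of $\epsilon_v$ lies in $H_i$}.
\end{equation}
This is clear for $v\in\omega_{e_i}$. For other $v$, let $g$ be a piece whose rows are $v$ and $r$ rows of $\omega_{e_i}$. Then $\epsilon_v\in\C^{\omega_{e_i}}+A_F$ exactly when $a_g$ lies in $(\C^{\omega_{e_i}}+A_F)\cap U^\perp=A_{F+e_i}$.

(a) Let $R$ consist of $r$ common rows, and let $U'\in\cG_F(U)$. Since $U'^\perp\cap\C^R=0$, the plane $\Pi(U')$ maps isomorphically onto $H/\C^R$. The line of $a_{e_i}(U')$ maps to $H_i/\C^R$, which does not depend on $U'$.

(b) As $U'$ ranges over $\cG_F(U)$, the plane $\Pi(U')$, which is the annihilator of $U'$ in $H$, ranges over a dense set of planes in $H$. Since $\dim H\ge4$, it generically meets $\Pi(U)$ in $0$. It remains to show that $\chi$ is not constant on $\cG_F(U)$. Let $w_i$ be a linear form on $H$ with kernel $H_i$.

{\em Step 1: if $\chi$ is constant on $\cG_F(U)$, then $w_3,w_4\in\spn\{w_1,w_2\}$.} For $y,y'\in H$ write $[ij]=w_i(y)w_j(y')-w_j(y)w_i(y')$. Constancy gives an identity $[12][34]=\kappa[13][24]$ with $\kappa\ne0$. Suppose that $w_1,w_2,w_3$ are independent. Take $y\in (H_1\cap H_2)\setminus H_3$, and $y'$ outside all $H_i$. Then $[12]=0$ and $[13]\ne0$, so $[24]=0$, that is, $w_4(y)=0$. Thus $w_4\in\spn\{w_1,w_2\}$. Constancy of a cross-ratio is preserved by permuting the points, so also $w_4\in\spn\{w_1,w_3\}$. Then $H_4=H_1$, a contradiction. So $w_3\in\spn\{w_1,w_2\}$, and by symmetry the same holds for $w_4$.

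The conclusion of Step 1 is a closed condition on good $U$. So it suffices to prove the following.

{\em Step 2: if $w_3,w_4\in\spn\{w_1,w_2\}$ for every good $U$, then the quadruple is hinged.} Take a basis of $\mN|F$, add $e_1,\dots,e_4$, and delete the coloops. Write the result as $Q=B+e_1+\dots+e_4$. Every circuit of $Q$ contains at least three of the $e_i$, so $Q$ is connected. By Lemma \ref{connLem}, $\C^{V(Q)}/A_B$ has dimension $r+2$. Its image in $\C^d/A_F$ contains $H$, so we may identify it with $H$. Then $w_i$ is, up to scale, the only vector in $\C^{V(Q)}$ that is orthogonal to all $a_b$, $b\in B$, and vanishes on $\omega_{e_i}$.

The $a_b$ are independent, so $T\mapsto(a_b\circ T)_{b\in B}$ is surjective. Hence, by moving $U$ and rescaling, we can vary the entries $a_b(y)$, for $b\in B$ and $y\in\omega_b$, freely in an open set. Shrink this set so that the $w_i$ can be chosen analytic, with constant supports.

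Let $R$ be the common zero set of $w_1$ and $w_2$ in $V(Q)$. All four $w_i$ vanish on $R$, so by \eqref{tiedEq} we need only show that $|R|\ge r$. Let $u,v$ be distinct rows of $\omega_{e_3}\setminus R$. The vector $w_3$ vanishes at $u$ and $v$, and is a combination of $w_1,w_2$ with nonzero coefficients. So $w_1,w_2$ are nonzero at $u$ and $v$, and throughout the open set
\begin{equation}\label{ratioEq}
w_1(u)/w_1(v)=w_2(u)/w_2(v).
\end{equation}
For $i=1,2$, the vector $\xi_i=\epsilon_u/w_i(u)-\epsilon_v/w_i(v)$ is orthogonal to $w_i$. So $\xi_i=\sum_{b\in B}\lambda^i_ba_b+h_i$ with $h_i\in\C^{\omega_{e_i}}$. Since $\mathrm dw_i$ vanishes on $\omega_{e_i}$ and $\ip{a_b}{w_i}=0$ identically,
\[
\mathrm d\log\frac{w_i(u)}{w_i(v)}=\ip{\xi_i}{\mathrm dw_i}=-\sum_{b\in B}\lambda^i_b\ip{\mathrm da_b}{w_i}.
\]
Comparing coefficients in the derivative of \eqref{ratioEq} gives
\begin{equation}\label{coefEq}
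\lambda^1_b\,w_1(y)=\lambda^2_b\,w_2(y)\qquad(b\in B,\ y\in\omega_b).
\end{equation}
Let $\eta$ be the sum of $\lambda^1_ba_b$ over those $b$ for which $\lambda_b^1w_1$ is not identically zero on $\omega_b$. By \eqref{coefEq}, these $b$ have $\lambda_b^2\ne0$. On the support of $w_1$ we have $\eta=\xi_1$. If $w_1(y)=0$ and $\eta(y)\ne0$, then \eqref{coefEq} gives $w_2(y)=0$, so $y\in R$. Thus $\eta\in A_B$ is supported on $R\cup\{u,v\}$, and is nonzero at $u$ and $v$.

Hence, in $H$, the vectors $\epsilon_u$ with $u\in\omega_{e_3}\setminus R$ are all proportional modulo $\C^R$. It follows that $r+1=\dim H_3\le|R|+1$.
\end{proof}

\subsection{One Layer}
Let $P$ satisfy C1, and fix a layer $L=J\setminus Z$, where $Z=I_{t-1}$ and $J=I_t$. Let $\mN_L=(\mN/Z)|L$, with rank function $\rho_L$ and rank $s$. The sets $Z$ and $J$ are tight, and no set strictly between them is. Therefore
\begin{equation}\label{stableEq}
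|L|=rs,\qquad |I|<r\rho_L(I)\quad\text{for }\emptyset\ne I\subsetneq L.
\end{equation}
So $\mN_L$ is connected, since adding the inequalities for the two sides of a separation would give $|L|<rs$.

Fix a good $U^\star$. Let $W$ be the restriction of $W_Z(U^\star)$ to the rows $V(L)$. It is dual to the space $H$ of Lemma \ref{connLem}, so $\dim W=r+s$. Let $G$ be the set of restrictions to $V(L)$ of members of $\cG_Z(U^\star)$. Restriction is a submersion, so $G$ is Zariski open in the Grassmannian of $W$, of dimension $rs=|L|$. For $Y\in G$, the $a_e(Y)$, $e\in L$, are linear forms on $W$ that represent $\mN_L$ and span the annihilator $Y^\perp\subset W^*$. A solution $Y\in G$ of the equations of $L$ is {\em simple} if their differentials at $Y$ are independent. Define
\[
\cE=\big\{(Y,Y',x):\ Y,Y'\in G,\ \ Y_{\omega_e}\ne Y'_{\omega_e}\text{ and }x_e\in Y_{\omega_e}\cap Y'_{\omega_e}\text{ for all }e\in L\big\}.
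\]
This is a vector bundle over an open subset of $G\times G$, so it is irreducible.

\begin{lemma}\label{secondLem}
Let $Y\in G$, and let $x\in\prod_{e\in L}Y_{\omega_e}$ be generic. If another $r$-dimensional subspace $Y'\subset W$ fits $x$, then $(Y,Y',x)\in\cE$.
\end{lemma}
\begin{proof}
Let $I=\{e\in L:Y'_{\omega_e}=Y_{\omega_e}\}$. The forms $a_e(Y)$, $e\in I$, vanish on $Y'$. So $I\ne L$, and the $Y'$ with a given $I$ form a family of dimension at most $r(s-\rho_L(I))$. If $I\ne\emptyset$, this is less than $|L\setminus I|$ by \eqref{stableEq}. The $Y'\notin G$ with $I=\emptyset$ form a family of dimension less than $|L|$. Lemma \ref{countLem} excludes both cases.
\end{proof}

\begin{lemma}\label{uniqueLem}
One can compute in polynomial time a test list of at most $|L|^6$ quadruples in the layer, with the following property. If they are all hinged, then for every good $U^\star$, every $Y\in G$ and generic $x\in\prod_{e\in L}Y_{\omega_e}$, no other $r$-dimensional subspace of $W$ fits $x$.
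\end{lemma}
\begin{proof}
{\em Step 1: the list.} Fix a basis of $\mN_L$, and express the remaining $a_e(Y)$ in it. The support of the coefficient matrix $D(Y)$ is a bipartite graph that does not depend on $Y$. Start from a spanning forest, and repeatedly add a missing edge whose ends are closest in the current graph. With a shortest path between its ends, this edge forms a cycle that is chordless in the whole graph. By scaling rows and columns we can set the entries on the forest to $1$. So the alternating products of the entries along these cycles (with exponents $+1,-1,+1,\dots$) determine $D(Y)$ up to such scalings.

A chordless cycle of length $2k$ is the support of a $k\times k$ submatrix, which represents a minor of $\mN_L$. If $k>2$, pivot on a nonzero entry and delete its row and column. The result represents a smaller minor, is supported on a cycle of length $2k-2$, and has the same alternating product up to sign. We end with a $2\times2$ matrix with nonzero entries. If it is singular, which depends only on $\mN_L$, its alternating product is $1$. Otherwise the product is the cross-ratio, in a suitable order, of a quadruple $(Z\cup B;e_1,\dots,e_4)$, with $B$ independent in $\mN_L$. In that case put $Q=B+e_1+\dots+e_4$, and add to the list every quadruple of the form
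\begin{equation}\label{listEq}
\big(Z\cup (Q\setminus\{b_1,\dots,b_4\});\ b_1,\dots,b_4\big),\qquad b_i\in Q.
\end{equation}
All this needs only polynomially many evaluations of $\rho$, each of which takes polynomial time (see Section \ref{complexityApx}).

{\em Step 2: the cross-ratio $\chi$ of $(Z\cup B;e_1,\dots,e_4)$ is constant on $\cG_Z(U^\star)$.} Let $U\in\cG_Z(U^\star)$. The linear relations among the $a_b(U)$, $b\in Q$, modulo $A_Z$, form a plane. Let $y_b$ be the $b$-th coordinate function on this plane. The $y_b$ represent the dual of $\mN_L|Q$. Four of them are pairwise independent exactly when \eqref{listEq} is a quadruple. Their cross-ratio is then that of the quadruple, because the minors of dual representations are complementary.

Consider the sets $\Delta\subset Q$ of two kinds: singletons $\{b\}$ with $y_b=0$, and triples whose forms are pairwise independent. Relations supported on such sets span all linear relations among the $y_b$. Indeed, take the relation among $y_{e_1},y_{e_2},y_{e_3}$, and express every other nonzero $y_b$ through two of these three that are not parallel to it. Now $w\mapsto(\ip{a_b}{w})_{b\in Q}$ maps $W_Z$ onto the space of relations among the $y_b$. So $W_Z$ is the sum of the spaces $W_{Z\cup(Q\setminus\Delta)}$. Hence the tangent spaces of the varieties $\cG_{Z\cup(Q\setminus\Delta)}(U)$ span that of $\cG_Z(U^\star)$ at $U$. It suffices to show that $\chi$ is constant on each of these varieties.

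If $\Delta=\{b\}$, no relation involves $a_b$, and the other vectors are fixed. So $\chi$ is constant. If $\Delta$ is a triple, use its forms as a projective frame. Each $y_{e_i}$ is either always parallel to one of them, or its coordinate in this frame is the cross-ratio of a listed quadruple. That cross-ratio is constant on $\cG_{Z\cup(Q\setminus\Delta)}(U)$ by Lemma \ref{hingeLem}(a). Again $\chi$ is constant.

{\em Step 3: uniqueness.} Let $(Y,Y',x)\in\cE$. By Steps 1 and 2, $D(Y)$ and $D(Y')$ differ by row and column scalings. So there is an isomorphism $g:Y'^\perp\to Y^\perp$ that sends each $a_e(Y')$ to a multiple of $a_e(Y)$. Define $T:Y'\to W/Y'$ by
\[
\ip{a}{T\theta}=\ip{g(a)}{\theta}\qquad(a\in Y'^\perp,\ \theta\in Y').
\]
Then $T\ne0$, because $Y'\ne Y$. If $\theta'_e\in Y'$ restricts to $x_e$, then $\ip{a_e(Y')}{T\theta'_e}$ is a multiple of $\ip{a_e(Y)}{x_e}=0$.

Now fix $Y$. The pairs $(Y',x)$ with $(Y,Y',x)\in\cE$ are cut out of an open subset of $G\times\prod_eY_{\omega_e}$ by the equations $\ip{a_e(Y')}{x_e}=0$, whose differentials in $x$ are independent. They form a smooth variety of dimension $r|L|$, and we have found a tangent vector $(T,0)\ne0$ at each of its points. So its projection to $\prod_eY_{\omega_e}$, which has the same dimension, is nowhere a submersion and misses the generic $x$. Lemma \ref{secondLem} completes the proof.
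\end{proof}

The converse is the main step. We show that uniqueness would force any two subspaces to be joined by a curve along which every $[a_e]$ moves on a straight line, and that such curves prevent cross-ratios from moving.

\begin{lemma}\label{twoLem}
Suppose the layer contains an unhinged quadruple, and $U^\star$ is generic. Then $Y'$ is a simple solution for generic $(Y,Y',x)\in\cE$.
\end{lemma}
\begin{proof}
Suppose some data $x$ have two distinct simple solutions $Y,Y'\in G$. Perturb $x$ to a generic point of $\prod_eY_{\omega_e}$. By the implicit function theorem a simple solution near $Y'$ persists. Lemma \ref{secondLem} then gives a point of $\cE$ with the required open property, and we are done by irreducibility. So assume, for a contradiction, that
\begin{equation}\label{oneEq}
\text{no $x\in\textstyle\prod_{e\in L}\C^{\omega_e}$ has two simple solutions in $G$.}
\end{equation}

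{\em Step 1: dropping an equation.} We claim that for generic $(Y,Y',x)\in\cE$ and every $e\in L$, the following holds at both $Y$ and $Y'$: the equations of $L-e$ have independent differentials, and $[a_e]$ has nonzero derivative along the curve that they define. These conditions are open, and $\cE$ is irreducible and symmetric in $Y,Y'$. So it suffices to find, for each $e$, one point where they hold at $Y$.

Take any $Y\in G$ and generic $x\in\prod_fY_{\omega_f}$. By \eqref{stableEq} and Lemma \ref{unionLem}, the tensors $a_f\otimes\theta_f$, $f\in L-e$, are independent. They remain so after adding $a_g\otimes\theta$, for any $g\in L$ and a new generic $\theta\in Y$. So they define a smooth curve through $Y$, along which every $[a_g]$ has nonzero derivative. Choose $Y'\ne Y$ on this curve close to $Y$, and replace $x_e$ by $0$. This is the required point of $\cE$.

{\em Step 2: straight lines.} Fix a generic point of $\cE$. Let $\Gamma_e$ and $\Gamma'_e$ be the irreducible curves in $G$, through $Y$ and $Y'$ respectively, defined by the equations of $L-e$. The conditions of Step 1 hold at all but finitely many of their points. Replace $x_e$ by a generic $y\in\C^{\omega_e}$. The hyperplane $y^\perp$ meets the images of these curves under $[a_e]$ transversally, and avoids any given finite set. So the number of simple solutions on $\Gamma_e$ is the degree of the map $[a_e]|_{\Gamma_e}$ times the degree of the closure of its image. The same holds for $\Gamma'_e$, and distinct curves contribute distinct solutions. By \eqref{oneEq}, $\Gamma_e=\Gamma'_e$, and $[a_e]$ maps this curve birationally to a line.

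That line joins $[a_e(Y)]$ and $[a_e(Y')]$, which are both orthogonal to the original $x_e$. So $\Gamma_e$ satisfies equation $e$ as well. By Step 1, $\Gamma_e=\Gamma_f$ for all $e,f\in L$. Parametrize this rational curve by $z$, with $Y$ at $z=0$ and $Y'$ at $z=\infty$. Each $[a_e]$ then has the form $[a_e(Y)+z\mu_ea_e(Y')]$ with $\mu_e\ne0$. We conclude that for a dense set of pairs $(Y,Y')\in G\times G$ there are nonzero numbers $\mu_e$ such that, in $W^*$,
\begin{equation}\label{lineEq}
\dim\spn\{a_e(Y)+z\mu_ea_e(Y'):e\in I\}\le\rho_L(I)\qquad(z\in\C,\ I\subseteq L).
\end{equation}

{\em Step 3: a limit.} Let $(F;e_1,\dots,e_4)$ be the unhinged quadruple. By Lemma \ref{hingeLem}(b), there is $U'\in\cG_F(U^\star)$ with $\chi(U')\ne\chi(U^\star)$, such that $\Pi=\Pi(U^\star)$ and $\Pi'=\Pi(U')$ meet in $0$. Write $a_e=a_e(U^\star)$ and $a'_e=a_e(U')$, scaled so that $a'_e=a_e$ for $e\in F$.

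Approximate the restrictions of $(U^\star,U')$ by pairs satisfying \eqref{lineEq}, with normal vectors converging to $a_e$ and $a'_e$. We may multiply all the $\mu_e$ of one pair by a common factor. After passing to a subsequence and relabeling the $e_i$, we may assume that
\[
|\mu_{e_1}|\le|\mu_{e_2}|=1\le|\mu_{e_3}|\le|\mu_{e_4}|,
\]
and that each $\mu_e$ tends to some $\bar\mu_e\in\C\cup\{\infty\}$. Fix $z\ne0$ with $z\bar\mu_e\ne-1$ for all $e$. Put $b_e=a_e+z\bar\mu_ea'_e$, or $b_e=a'_e$ if $\bar\mu_e=\infty$. The bounds \eqref{lineEq} pass to the limit vectors $b_e$. For $e\in F\setminus Z$, $b_e$ is a nonzero multiple of $a_e$. So, modulo $A_F$, the four $b_{e_i}$ span a space $\Sigma\subset\Pi\oplus\Pi'$ of dimension at most $2$.

Since $\bar\mu_{e_1},\bar\mu_{e_2}\ne\infty$, the vectors $b_{e_1},b_{e_2}$ project to a basis of $\Pi$. Since $\bar\mu_{e_2},\bar\mu_{e_3}\ne0$, the vectors $b_{e_2},b_{e_3}$ project to a basis of $\Pi'$. Hence $\Sigma$ is the graph of an isomorphism $\Pi\to\Pi'$. Each $b_{e_i}$ is nonzero, so this isomorphism takes the line of $a_{e_i}$ to that of $a'_{e_i}$, for all four $i$. This gives $\chi(U')=\chi(U^\star)$, a contradiction.
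\end{proof}

\subsection{One Matrix}
\begin{lemma}\label{singleLem}
Let $P\ne\emptyset$ obey A1. If C1 and C2 hold, then for almost every real rank-$r$ matrix $X$, its column space is the only $r$-dimensional subspace that fits its entries on $P$. In particular, these entries determine the columns met by $P$. Otherwise, for all $X$ in a nonempty open set, these columns have a second real completion of rank at most $r$.
\end{lemma}
\begin{proof}
Assume C1, and suppose the test lists of layers $t+1,\dots,m$ contain only hinged quadruples. We claim that for every good $U$ and generic $y\in\prod_{e\in P\setminus I_t}U_{\omega_e}$,
\begin{equation}\label{climbEq}
\text{$U$ is the only $r$-dimensional subspace of $W_{I_t}(U)$ that fits $y$.}
\end{equation}
Indeed, let $U'$ be such a subspace. Restrict it to the rows of layer $t+1$, and enlarge it inside the space $W$ of that layer to dimension $r$, if necessary. By Lemma \ref{uniqueLem} the result is the restriction of $U$. Hence $U'\subset W_{I_{t+1}}(U)$. Repeating this, we reach $U'\subset W_P(U)=U$.

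{\em Sufficiency.} Let $U$ be good, let $x\in\prod_{e\in P}U_{\omega_e}$ be generic, and let the $r$-dimensional subspace $U'$ fit $x$. Put $I=\{e\in P:U'_{\omega_e}=U_{\omega_e}\}$. Then $U'\subset W_I(U)$, and such subspaces form a family of dimension $r(d-r-\rho(I))$. By Lemma \ref{countLem}, $I$ is tight. So $I\supseteq I_0$, and \eqref{climbEq} with $t=0$ gives $U'=U$. Fubini's theorem gives the statement for almost every real $X$. The columns of any completion lie in a subspace that fits $x$, and a vector of $U$ is determined by any $r$ of its entries.

{\em Necessity of C1.} If $c(P)\le r$, the missing entries of the columns met by $P$ can be filled arbitrarily, and there are such entries because $d\ge r+2$. If $c(P)>r$, these columns range over a manifold of dimension $r(d-r)+r\,c(P)$. When C1 fails, this exceeds $\tau(P)$ by Lemma \ref{entryLem}. The constant rank theorem then gives infinitely many real completions for generic $X$.

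{\em Necessity of C2.} Assume C1, and let $L=J\setminus Z$ be the last layer with an unhinged quadruple. Let $\mathcal X$ be the irreducible variety of pairs $(U,x)$, where $U$ is good and fits $x=(x_e)_{e\in P}$. The real pairs for which a second real subspace fits $x$ form a semialgebraic set. It suffices to show that this set has interior: the true columns generically span $U$, so a second subspace gives a second completion. If it has no interior, it lies in a proper algebraic subset $\mathcal B\subset\mathcal X$. We derive a contradiction.

Choose a generic real $U^\star$, generic real $U_1,U_2\in\cG_Z(U^\star)$, and generic real data $x_L$ fitted by both. Then the fiber of $\mathcal X$ over $U_1$ is not contained in $\mathcal B$. By Lemma \ref{twoLem}, the equations of $L$ have independent differentials at $U_2$ on $\cG_Z(U^\star)$. So we may perturb $x_L$ freely among real data fitted by $U_1$, moving $U_2$ among the real points of $\cG_Z(U^\star)$ so that it still fits. On the pieces of $Z$, the subspaces $U_1$ and $U_2$ fit the same data. We thus obtain real data $x_J$ such that:
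\begin{itemize}
\item[--] $U_1$ and $U_2$ both fit $x_J$, and $(U_1)_{\omega_e}\ne(U_2)_{\omega_e}$ for $e\in L$;
\item[--] some extension of $(U_1,x_J)$ to a point of $\mathcal X$ is outside $\mathcal B$.
\end{itemize}
For $i=1,2$, let $\mathcal Y_i$ be the variety of pairs $(U,y)$ with $U\in\cG_J(U_i)$ and $y\in\prod_{e\in P\setminus J}U_{\omega_e}$. It is irreducible, and has dimension $(r+1)|P\setminus J|$ because $J$ is tight. By \eqref{climbEq}, its projection to $\prod_{e\in P\setminus J}\C^{\omega_e}$ is generically injective. The target has the same dimension, so a generic real $y$ has exactly one preimage $(\hat U_i,y)$. This preimage is real, since it is fixed by conjugation. For generic $y$ we also have $(\hat U_1,x_J,y)\notin\mathcal B$. But $\hat U_2$ fits $(x_J,y)$, and differs from $\hat U_1$ on the pieces of $L$. This is the desired contradiction.
\end{proof}

\subsection{Mixtures}
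\begin{lemma}\label{mixLem}
Let A2 hold, and suppose that each $\Omega^k$ attains equality in \eqref{dofEq}. With probability one, every explanation with $\sum_kc(\tO^k)\le\sum_kc(\Omega^k)$ has no empty part and satisfies
\[
\textstyle\bigoplus_k\mD|\tO^k=\bigoplus_k\mD|\Omega^k .
\]
\end{lemma}
\begin{proof}
Consider the irreducible varieties $\cV=\prod_k\cV_{\Omega^k}$ and $\tilde\cV=\prod_k\cV_{\tO^k}$ in $\C^\Omega$. By A2, $X_\Omega$ almost surely avoids any given proper subvariety of $\cV$. There are finitely many partitions, so almost surely the partition of every explanation satisfies $\cV\subseteq\tilde\cV$. On the other hand, \eqref{dofEq} gives
\[
\dim\tilde\cV\ \le\ Kr(d-r)+r\sum_kc(\tO^k)\ \le\ \dim\cV,
\]
and the first inequality is strict if a part is empty. Hence no part is empty and $\cV=\tilde\cV$. The projections of these varieties to any $E\subseteq\Omega$ have dimensions $\sum_k\tau(E\cap\Omega^k)$ and $\sum_k\tau(E\cap\tO^k)$. These are the rank functions of the two direct sums.
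\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{mainThm}}]
Suppose C1--C3 hold. By Lemma \ref{entryLem}, each $\Omega^k$ attains equality in \eqref{dofEq}. Every partition obeying A1 has $\sum_kc(\tO^k)=|\Omega|/(r+1)$. By Lemmas \ref{mixLem} and \ref{entryLem}, almost surely every explanation obeying A1 has the same circuits as the truth, and hence the same blocks. By C3 its partition is the true one, and by Lemma \ref{singleLem} so are its columns.

If some $\Omega^k$ violates C1 or C2, Lemma \ref{singleLem} gives a false explanation with the true partition, on an open set of mixtures.

Finally, suppose that another partition $\{\tO^k\}$ obeying A1 has the same blocks. By Lemma \ref{entryLem}, the blocks of a pattern $P$ are the components of $\mD|P$ other than coloops. So $\cV_P$ has the same dimension as the product of the $\cV_B$, over its blocks $B$, with one factor $\C$ for each remaining entry. It is contained in this irreducible product, so it equals it. Therefore $\cV=\tilde\cV$.

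We must still produce real explanations. Let $\Phi$ and $\tilde\Phi$ send a $K$-tuple of real rank-$r$ matrices to its data under the two partitions. Take one generic real rank-$r$ matrix $X$. At $(X,\dots,X)$ the two maps have the same value. That value is a smooth point of $\cV$, and both differentials have rank $\dim\cV$, since this holds factor by factor. So both maps are submersions to the real manifold $\cV\cap\R^\Omega$ near this point. The image of $\tilde\Phi$ therefore contains the data of every mixture close to $(X,\dots,X)$. Each such mixture has a false explanation.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{certThm}}]
Let $U^k$ be the column space of $X^k$. A certificate $C$ is a circuit of $\mM$ of rank $r(d-r)$. By \eqref{nolayerEq} and Lemma \ref{singleLem}, if $C\subseteq\Omega^k$ then almost surely $U^k$ is the only $r$-dimensional subspace that fits the data on $C$. By Lemma \ref{entryLem}, the entries of $C$ form a circuit of $\mD$.

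(a) If $C$ meets two of the patterns, then every $C\cap\Omega^k$ is independent in $\mD$. So $\cV$ projects onto a dense subset of $\C^C$, and almost surely the data on $C$ avoid the hypersurface $\cV_C$. A certificate with a rank-$r$ fit therefore lies in some $\Omega^k$, and yields $U^k$.

Now let $e\subseteq\Omega$ be a piece, with data $x_e$. If $e\subseteq\Omega^k$, then $U^k$ fits $x_e$. If $e$ meets $\Omega^\ell$ for some $\ell\ne k$, fix all matrices but $X^\ell$. Then $\ip{a_e(U^k)}{x_e}$ is a nonconstant affine function of $X^\ell$, so it is almost surely nonzero. Thus $\Omega^k$ is the union of the pieces that $U^k$ fits. Each such piece determines its column of $X^k$.

(b) Let $C\subseteq\Omega^k$ be a certificate. Adding $r$ entries in a new column raises $\tau$ by $r$, so $C$ and $\Omega^k$ both attain equality in \eqref{dofEq}. We claim that $\mD|\Omega^k$ is connected. Let $\alpha\in\Omega^k\setminus C$. If $C$ does not meet the column of $\alpha$, add to $C$ another $r$ entries of $\Omega^k$ from that column. By \eqref{dofEq}, adding $\alpha$ now does not raise $\tau$. So $\alpha$ lies in a circuit, and this circuit meets $C$ because the entries of one column are independent. This proves the claim.

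By Lemma \ref{mixLem}, each $\Omega^k$ lies in one part of the explanation, and none of the $K$ parts is empty. So the partition is the true one. The certificates determine the $U^k$, and hence the columns.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sampleThm}}]
By C1, each pattern has at least $r(d-r)\ge2$ pieces. Suppose two patterns $P_1,P_2$ have exactly that many. Then they are bases of $\mM$ and have no blocks. We split their entries in another way into two bases obeying A1, which contradicts C3.

If they meet no common column, use symmetric basis exchange \cite{Oxley}: there are $e\in P_1$ and $f\in P_2$ such that $P_1-e+f$ and $P_2-f+e$ are bases.

Otherwise, let $e\in P_1$ and $f\in P_2$ lie in the same column. Represent $\mM$ by tensors $a_g(U)\otimes\theta_g$, and let $U$ also denote a basis matrix. Let $T\ne0$ annihilate the tensors of $P_1-e$, and let $w_1\in\C^d$ represent $T\theta_e$. If the minor $\det[U\ w_1]_{\omega_g}$ is nonzero, then $a_g\otimes\theta_e$ does not annihilate $T$, so $P_1-e+g$ is a basis. This minor is nonzero for $g=e$. Define $w_2$ in the same way from $P_2$ and $f$. Laplace expansion gives
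\[
0=\det[U\ w_1\ U\ w_2]_{\omega_e\cup\omega_f}=\sum_{(g,h)}\pm\det[U\ w_1]_{\omega_g}\det[U\ w_2]_{\omega_h},
\]
where $(g,h)$ runs over the ordered splittings of $e\cup f$ into two pieces. The term $(e,f)$ is nonzero, so another term is too. For that term, $P_1-e+g$ and $P_2-f+h$ are the required bases.

For equality, use $K-1$ certificates and one further pattern, all in separate columns. For the last pattern, fix a set $R$ of $r$ rows, and take $r$ pieces with rows $R\cup\{v\}$ for each $v\notin R$. This pattern is a basis of $\mM$. It has no quadruples, because in $\mN$ it is a direct sum of parallel classes. So C1 and C2 hold. A pattern that has a certificate as a block contains nothing else, since the certificate spans $\mM$. So C3 holds.
\end{proof}

\subsection{Complexity}\label{complexityApx}
\begin{proof}[\textbf{Proof of Theorem \ref{algThm}}]
Submodular functions can be minimized in polynomial time over the supersets of a given set, and the smallest minimizer can be found \cite{Schrijver}. Applying this to $|V(I)|-|I|$ and to $r|V(I)|-|I|$, over the sets containing a given piece, tests independence in $\mN$ and $\mM$. So we can compute $\rho$ and the blocks. By the proof of \eqref{tiedEq}, one piece per row suffices to compute $S(F,e)$. Step (i) is another submodular minimization. In step (ii), start from the smallest tight set, and repeatedly pass to a strictly larger tight set of least size. Step (iii) is polynomial by Lemma \ref{uniqueLem}.

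If the procedure rejects, C1 or C2 fails. If it accepts, the sufficiency proof in Lemma \ref{singleLem}, which uses only the test lists, gives uniqueness. Then C2 holds by the necessity part. A violation of C3 is witnessed by a partition, so identifiability is in coNP.

For hardness we use a theorem of Greenwell and Lov\'asz \cite{GL}: if a connected graph $\mathsf G_0$ is not $3$-colorable, then its categorical product $\mathsf G$ with a triangle has only one proper $3$-coloring up to renaming colors, namely the projection to the triangle. If $\mathsf G_0$ is $3$-colorable, its coloring gives a second one. So it is NP-hard to decide whether a graph $\mathsf G$ without isolated vertices, given with a proper $3$-coloring, has another.

Extend each edge of $\mathsf G$ to a triple by adding a new vertex. Proper $3$-colorings of $\mathsf G$ correspond bijectively to {\em rainbow} colorings, in which every triple has all three colors. Take as rows a set $R$ of size $r$, and one row for each triple. For each vertex $v$, old or new, let $T_v$ be the set of triples containing $v$. Let $B_v$ be a circuit of $\mM$ of rank $r|T_v|$ on the rows $R\cup T_v$, built as in Remark \ref{compareRmk}. Give every piece its own column.

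A rainbow coloring defines three patterns, each the union of the $B_v$ of one color. Within a color class, the $T_v$ partition the triples. Since $U^\perp\cap\C^R=0$, the spaces $A_{B_v}$ of the class form a direct sum decomposition of $U^\perp$. So the blocks of the pattern are exactly its $B_v$, and C1 holds. C2 holds by \eqref{nolayerEq}. Let the sampling be the one defined by the given coloring. Any other rainbow coloring then violates C3.

Conversely, a partition with the same blocks colors the vertices. The ranks $\sigma$ of its three parts add up to $\sum_vr|T_v|=3r(d-r)$. So each part has rank $r(d-r)$, and therefore meets every row. This means that the coloring is rainbow. By Theorem \ref{mainThm}, the sampling is identifiable exactly when $\mathsf G$ has no other coloring.
\end{proof}

\section{More about the Assumptions}\label{assumptionsApx}
Some restriction on explanations is unavoidable. Suppose a column is met by $\Omega^1$ but not by $\Omega^2$. Then we can hand one of its entries to the second matrix, by changing a column of $X^2$ that was never observed. Theorem \ref{mainThm} excludes this by holding explanations to the same model A1 as the truth. Theorem \ref{certThm}(b) only asks that they use no more columns in total. When every $\Omega^k$ meets every column, this is no restriction at all. Theorem \ref{certThm}(a) does not refer to explanations, and gives recovery by exhaustive search, in the sense used in the proof in \cite{MMC}.

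Asking for the true partition in addition to the true columns costs nothing. Under A2 the matrices almost surely differ at every position, so the columns determine the partition.

Finally, A1 is a real hypothesis in Theorems \ref{mainThm}, \ref{sampleThm} and \ref{algThm}. For patterns with more than $r+1$ entries per column we prove only the sufficient condition of Theorem \ref{certThm}. We do not claim a characterization or a lower bound for such patterns.

\end{document}
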